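# A converse theorem for the rate of the SLLN in the one-dimensional class cover problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Wierman and Xiang [Wierman, J.C., Xiang, P., 2008. A general SLLN for the one-dimensional class cover problem. Statist. Probab. Lett. 78, 1110–1118] proved a Strong Law of Large Numbers (SLLN) for the domination number of a class cover catch digraph on the line. For equal class densities their limit is distribution-free, which suggests a two-sample test. We determine how fast this limit is approached for each continuous, strictly positive common density $f$ on $[0,1]$, when the ratio $r$ of the sample sizes is at most 1 or is sufficiently large. For $0<\sigma<1/2$, the error is almost surely $O(n^{-\sigma})$ if and only if the squared $L^2$ modulus of continuity of $f$ is $O(h^\sigma)$. The central limit theorem for uniform data holds with unchanged centering if and only if this squared modulus is $o(h^{1/2})$. Both conditions are sufficient for every $r$. Examples show that necessity fails at certain intermediate ratios.

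## 1. Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples from densities $f_X$ and $f_Y$ on the line. Around each $X_i$, draw the largest open ball that contains no $Y$-point. The *class cover problem* asks for the fewest of these balls that cover all the $X$-points. The *class cover catch digraph* (CCCD) has an arc from $X_i$ to each $X$-point in its ball. The size of an optimal cover is the *domination number* $\Gamma_{n,m}$ of this digraph.

For uniform data, Priebe et al. (2001) computed the distribution of $\Gamma_{n,m}$, and DeVinney and Wierman (2002) obtained a SLLN. Ceyhan (2008) studied the distribution for non-uniform data. Ceyhan et al. (2021) proved laws of large numbers in higher dimensions. The two results closest to this paper are the following.

**Theorem 1.** *Let $m/n\to r\in(0,\infty)$, and put $g(r)=\frac{r(12r+13)}{3(r+1)(4r+3)}$.*

(a) (Wierman and Xiang, 2008) *If $f_X$ and $f_Y$ are continuous densities on $[0,1]$, then*
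$$\frac{\Gamma_{n,m}}n\to \ell\equiv\int_0^1 g\Big(r\frac{f_Y(x)}{f_X(x)}\Big)f_X(x)\,dx\quad a.s.$$
*Moreover $\ell\le g(r)$, with equality if $f_X=f_Y$.*

(b) (Xiang and Wierman, 2009) *If both densities are uniform on $[0,1]$, then $(\Gamma_{n,m}-E\Gamma_{n,m})/\sqrt n\Rightarrow N(0,v_r)$ for a constant $v_r>0$.*

Wierman and Xiang (2008, Remark 2) proposed testing $f_X=f_Y$ by comparing $\Gamma_{n,m}/n$ with $g(r)$. Such a test needs a rate in (a), and the difficulty lies in the mean. General limit theorems for local statistics, such as those of Penrose (2007), center at the exact expectation, which here depends on the unknown density. We know of no earlier sharp rate in (a) for non-uniform data.

We bound the bias for all continuous, strictly positive densities. Our main result is a converse that applies to every such common density, provided $r\le1$ or $r$ is large. In these cases the rate in the SLLN reveals the smoothness of the density, although the limit carries no information about it.

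## 2. Results and proof sketch

From now on $m=\lfloor rn\rfloor$, and $\mathcal P$ is the set of densities on $[0,1]$ that are continuous and strictly positive there. Define
$$b_n=\frac{E\Gamma_{n,m}}n-\ell,\qquad \omega_f(h)=\sup_{0<u\le h}\int_0^{1-u}\big(f(x+u)-f(x)\big)^2dx .$$
If $f$ is Hölder continuous with exponent $s$, then $\omega_f(h)=O(h^{2s})$.

**Theorem 2.** *For every $r>0$ and $f_X,f_Y\in\mathcal P$, there is a constant $C$ such that*
$$|b_n|\le C\big(\omega_{f_X}(1/n)+\omega_{f_Y}(1/n)+1/n\big).$$

**Theorem 3.** *There is an absolute constant $r_0>1$ with the following property. Suppose that $r\le1$ and $\kappa=1$, or that $r\ge r_0$ and $\kappa=-1$. Let $f_X=f_Y=f\in\mathcal P$ and $0<\sigma<1$, and put*
$$A=\limsup_{h\to0}h^{-\sigma}\omega_f(h)\in[0,\infty].$$
*Then there are constants $0<c<C<\infty$, depending on $r$, $\sigma$ and $f$, such that*
$$cA\le\limsup_{n\to\infty}\kappa\, n^\sigma b_n\le\limsup_{n\to\infty}n^\sigma|b_n|\le CA .$$
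*If $\sigma<1/2$, the same inequalities hold almost surely with $\Gamma_{n,m}/n-g(r)$ in place of $b_n$.*

**Proof sketch.** Full proofs are in Section 3. For Poisson samples, the mean of the domination number is an integral over patterns of two or four points. Reflection symmetry cancels the first-order effect of local variation in the densities, which gives Theorem 2.

For a nearly constant density, the second-order term is a quadratic form with an explicit rational Fourier multiplier. We show that the higher-order terms are small in a norm that discounts both low and high frequencies. The multiplier can change sign, so different frequencies can cancel at a given sample size. We therefore average over sample sizes. This replaces the multiplier by its Mellin transform, which has constant sign on $[0,1]$ when $r\le1$ or $r\ge r_0$. □

The sign $\kappa$ shows that roughness pushes the domination number above $ng(r)$ along a subsequence when $r\le1$, and below it when $r$ is large.

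**Theorem 4.** *Let $f_X=f_Y=f\in\mathcal P$. For every $r>0$, the condition $\omega_f(h)=o(h^{1/2})$ implies*
$$\frac{\Gamma_{n,m}-ng(r)}{\sqrt n}\Rightarrow N(0,v_r).\tag{1}$$
*If $r\le1$ or $r\ge r_0$, this condition is also necessary for (1).*

**Proof.** Lemma 7 below shows that Theorem 1(b) holds for $f$, with the same variance. Hence (1) is equivalent to $\sqrt n\,b_n\to0$. Apply Theorem 2, and Theorem 3 with $\sigma=1/2$. □

**Remark 1.** Consider the test that rejects when $\Gamma_{n,m}<ng(r)-z\sqrt{nv_r}$. Under $f_X=f_Y=f\in\mathcal P$, it rejects with probability $\Phi(-z-\sqrt{n/v_r}\,b_n)+o(1)$, where $\Phi$ is the standard normal distribution function. So for $r\le1$ or $r\ge r_0$, its level tends to the nominal one exactly when $\omega_f(h)=o(h^{1/2})$. If $r\ge r_0$ and $\omega_f(h)\ne O(h^{1/2})$, it rejects the true hypothesis with probability tending to 1 along a subsequence.

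The next theorem gives a worst-case lower bound at every ratio. It also shows that Theorems 3 and 4 need some restriction on $r$.

**Theorem 5.** *Take $f_X=f_Y=f$.*

(a) *Let $r>0$, $\eta_n\to0$ and $n\eta_n\to\infty$. Then some $f\in\mathcal P$ has $\limsup b_n/\eta_n>0$. If $\eta_n=n^{-2s}$ with $0<s<1/2$, then $f$ can be chosen Hölder continuous with exponent $s$.*

(b) *Let $a>2$ and $\sigma=3/(a+1)$, and let $f\in\mathcal P$ be proportional to $2+x\sin(x^{-a})$. Then $\omega_f(h)\asymp h^\sigma$, but there is an $r\in(1,r_0)$ for which $b_n=o(n^{-\sigma})$.*

**Remark 2.** By Theorems 4 and 5(a), for each $r$, (1) holds for all $s$-Hölder densities in $\mathcal P$ if and only if $s>1/4$. For the densities in (b) and equal sample sizes, (1) holds if and only if $a<5$.

**Remark 3.** The exponent $1/4$ is familiar from the estimation of $\int f^2$ (Bickel and Ritov, 1988). Giné and Nickl (2008) use a similar doubling of the smoothness exponent in the bias. Recovering the size of a positive quantity from a Mellin convolution is the theme of Mercerian theorems such as that of Drasin and Shea (1976). We borrow these ideas, but use no results from those papers.

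## 3. Detailed proof

Put $p=1/(1+r)$ and $q=1-p$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 3.1. Poisson samples and the upper bound

We first recall the structure described by Priebe et al. (2001). The $Y$-points cut the line into *gaps*, and each ball stays in the gap of its center. An unbounded gap needs at most one ball. A bounded gap needs at most two, centered at the $X$-points nearest to its midpoint on either side. Hence inserting a point changes the domination number by at most 4.

Suppose that the extreme $X$-points of a gap $(y_1,y_4)$ are $y_2\le y_3$. The ball centered at $x$ covers both exactly when
$$(y_1+y_3)/2<x<(y_2+y_4)/2.\tag{2}$$
So the gap needs two balls exactly when no $X$-point satisfies (2). We call such a gap *double*.

Let $\Gamma(t)$ be the domination number for independent Poisson processes with intensities $ptf_X$ and $qtf_Y$. Put $b(t)=E\Gamma(t)/(pt)-\ell$.

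**Lemma 1.** *If $f_X,f_Y\in\mathcal P$ and $n=\lfloor pt\rfloor$, then $b(t)=b_n+O(1/t)$.*

**Proof.** Put $e(i,j)=E\Gamma_{i,j}$. Two points inserted into different gaps have additive effects. Two new points with density $f_Y$ fall in the same gap of $j$ $Y$-points with probability $2/(j+2)$, and $f_X/f_Y$ is bounded. Thus all second differences of $e$ at $(i,j)$ are $O(1/(j+1))$.

It follows that, for $j\ge m/2$, $e(i,j)$ differs from its discrete linear approximation at $(n,m)$ by at most $C(|i-n|+|j-m|)^2/m$. The same bound holds for $j<m/2$, because first differences are bounded. Now take $i$ and $j$ to be Poisson with means $pt=n+O(1)$ and $qt=m+O(1)$. This gives $E\Gamma(t)=e(n,m)+O(1)$. □

A *switch* is a pair of adjacent points of the pooled sample from different classes. Up to an error of at most 1, the domination number is half the number of switches plus the number of double gaps. We call both objects *patterns*.

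For Poisson intensities $\rho=(\rho_X,\rho_Y)$, the Mecke formula (Last and Penrose, 2017, Theorem 4.4) writes the expected contributions as integrals over the points of the pattern. For switches the integrand is
$$\tfrac12\rho_X(y_1)\rho_Y(y_2)\exp\Big(-\int_{y_1}^{y_2}(\rho_X+\rho_Y)\Big),\qquad y_1<y_2,$$
or the same with the classes exchanged. For double gaps, (2) gives the integrand
$$\rho_Y(y_1)\rho_X(y_2)\rho_X(y_3)\rho_Y(y_4)\exp\Big(-\int_{y_1}^{y_4}\rho_Y-\int_{\mathcal E}\rho_X\Big),\tag{3}$$
where $\mathcal E=[y_1,y_2]\cup[\frac{y_1+y_3}2,\frac{y_2+y_4}2]\cup[y_3,y_4]$. Its domain is
$$y_1<y_2<y_3<y_4,\qquad 2y_2\le y_1+y_3,\qquad 2y_3\ge y_2+y_4.\tag{4}$$

Describe a pattern by its midpoint $y$ and its shape $z$, and let $L$ be its length. Write the integrand as $G_z(\rho(y+\cdot))$, and put $G(\rho)=\int G_z(\rho)\,dz$.

We first evaluate $G$ at the constant $\rho=(p,q)$. Switches contribute $pq$. For a double gap let $d_i=y_{i+1}-y_i$, and by symmetry assume $d_1\le d_3$. Put $U=d_1$, $V=d_3-d_1$ and $W=d_2-d_3$. Then (3) becomes
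$$p^2q^2\exp\big(-3U-(2-p/2)V-qW\big),\qquad U,V,W>0.\tag{5}$$
Double gaps therefore contribute
$$\delta=\frac{4p^2q}{3(4-p)}.$$
Multiplying $\rho$ by a constant with positive real part multiplies both contributions by that constant. Since $pq+\delta=pg(r)$ for every $r$, we have $G(\rho)=\rho_Xg(\rho_Y/\rho_X)$ for all positive constant pairs.

**Lemma 2.** *Let $\mathcal K$ be a compact convex set of pairs of complex numbers with positive real parts. Let $\rho:\mathbf R\to\mathcal K$ be measurable and constant outside a bounded interval. Regard $\rho(y)$ as a constant function, and put*
$$\Delta(\rho)=\int\big[G(\rho(y+\cdot))-G(\rho(y))\big]dy,\qquad \Omega=\sup_{|u|\le1}\|\rho(\cdot+u)-\rho\|_2^2 .$$
*Then $|\Delta(\rho)|\le C_{\mathcal K}\Omega$. The same holds if only double gaps are counted.*

**Proof.** Let $\nu_z$ be Lebesgue measure on $[-L/2,L/2]$ plus a unit mass at each point of the centered pattern. The derivative of $G_z$ at $\rho$ in the direction $\chi$ has the form $\int A_z(u;\rho)\cdot\chi(u)\,\nu_z(du)$. The explicit integrands show that
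$$|G_z|+|A_z|\le Ce^{-cL},\qquad |A_z(u;\rho)-A_z(u;\tilde\rho)|\le Ce^{-cL}\int|\rho-\tilde\rho|\,d\nu_z.\tag{6}$$
Also, $\|\rho(\cdot+u)-\rho\|_2^2\le(1+|u|)^2\Omega$ for all $u$.

Expand $G_z(\rho(y+\cdot))$ to first order about the constant $\rho(y)$. By (6) and the Cauchy–Schwarz inequality, the integral of the remainder over $y$ is at most $C(1+L)^4e^{-cL}\Omega$.

Next add the linear terms of $z$ and of its mirror image. The result is the $\nu_z(du)$-integral of
$$\begin{aligned}&\int A_z(u;\rho(y))\cdot\big[\rho(y+u)+\rho(y-u)-2\rho(y)\big]dy\\&\quad=-\int\big[A_z(u;\rho(y+u))-A_z(u;\rho(y))\big]\cdot\big[\rho(y+u)-\rho(y)\big]dy .\end{aligned}$$
By (6), it satisfies the same bound as the remainder. Integration over $z$ finishes the proof. □

**Proof of Theorem 2.** Extend both densities by the value 1 outside $[0,1]$, and let $\rho(x)=(pf_X(x/t),qf_Y(x/t))$. By (6), patterns that straddle $0$ or $t$ contribute $O(1)$. Hence
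$$E\Gamma(t)=pt\ell+\Delta(\rho)+O(1).$$
Since $\Omega\le Ct\,(\omega_{f_X}(1/t)+\omega_{f_Y}(1/t))+C$, the theorem follows from Lemmas 1 and 2 with $t=n/p$. □

### 3.2. Nearly constant densities

When $f_X=f_Y$, the law of the number of switches does not depend on the density, so only double gaps matter. In this subsection $z$ ranges over double gaps, and constants depend only on $r$.

Let $\phi$ be a complex measurable function with compact support and $\|\phi\|_\infty<1$. Define
$$B(\phi)=\Delta\big((1+\phi)(p,q)\big)=\iint\big[G_z\big((1+\phi(y+\cdot))(p,q)\big)-G_z(p,q)\big]dz\,dy-\delta\int\phi .$$
Write $\hat\phi$ for the unitary Fourier transform and $H^s$ for the $L^2$ Sobolev spaces on $\mathbf R$. Put
$$\theta(\xi)=\min(\xi^2,1/|\xi|),\qquad \|\phi\|_*^2=\int|\hat\phi(\xi)|^2\theta(\xi)\,d\xi .$$
The next lemma improves on Lemma 2 at high frequencies. It allows us to prove the converse without assuming any modulus of continuity in advance.

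**Lemma 3.** *If $\|\phi\|_\infty\le1/2$, then $|B(\phi)|\le C\|\phi\|_*^2$.*

**Proof.** Let $\psi$ be the convolution of $\phi$ with a fixed smooth, compactly supported probability density, and put $\chi=\phi-\psi$. Then $\|\psi+\tau\chi\|_\infty\le1/2$ for $0\le\tau\le1$, and
$$\|\psi'\|_2+\|\chi\|_{H^{-1/2}}\le C\|\phi\|_* .$$
Taylor's formula gives
$$B(\phi)=B(\psi)+DB(\psi)[\chi]+\int_0^1(1-\tau)\,D^2B(\psi+\tau\chi)[\chi,\chi]\,d\tau .$$

*The first term.* Lemma 2 gives $|B(\psi)|\le C\|\psi'\|_2^2$.

*The second term.* By Fubini's theorem, $DB(\psi)[\chi]=\int F\chi$. Here $F(x)=\mathcal A(\psi(x+\cdot))$ and
$$\mathcal A(\psi)=\iint (p,q)\cdot A_z\big(u;(1+\psi(\cdot-u))(p,q)\big)\,\nu_z(du)\,dz-\delta .$$
The functional $\mathcal A$ vanishes on constants, because $\int G_z(\zeta p,\zeta q)\,dz=\zeta\delta$. By (6), there is a finite measure $\bar\nu$ with finite first moment such that $|\mathcal A(\psi_1)-\mathcal A(\psi_2)|\le\int|\psi_1-\psi_2|\,d\bar\nu$.

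Compare $\psi(x+\cdot)$ first with the constant $\psi(x)$ and then with $\psi(x+h+\cdot)$. Minkowski's inequality gives
$$\|F\|_2\le C\|\psi'\|_2,\qquad \|F(\cdot+h)-F\|_2\le C|h|\,\|\psi'\|_2 .$$
Thus $\|F\|_{H^1}\le C\|\psi'\|_2$, and the second term is at most $C\|\psi'\|_2\|\chi\|_{H^{-1}}$.

*The third term.* The second derivative has a symmetric kernel $K(x,x')$, which is a finite sum of integrals derived from (3). Differentiation at $x$ acts in one of two ways:

- it sets some $y_i=x$ and replaces the intensity factor at $y_i$ by a constant; or
- it multiplies the integrand by $-(q1_{[y_1,y_4]}+p1_{\mathcal E})(x)$.

The same applies to $x'$, and the remaining $y_i$ are integrated out. In each term, $x$ and $x'$ lie in $[y_1,y_4]$, so $|K(x,x')|\le Ce^{-c|x-x'|}$.

Now move $x$ by $h$, with $|h|\le1$. The remaining intensity factors are evaluated at integration variables and do not change. The exponential changes by at most $C|h|e^{-cL}$, because the intensities are bounded. Each inequality in (4) or in the indicators either compares $x$ with $x'$ or involves an integration variable. An inequality of the second kind changes the domain only within a slab of width $O(|h|)$. Consequently
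$$|K(x+h,x')-K(x,x')|\le C|h|e^{-c|x-x'|}+C1_{\{|x-x'|\le|h|\}} .$$

By Schur's test, the operator with kernel $K$ is bounded from $L^2$ to $H^1$, uniformly in $\tau$. By symmetry and duality it is bounded from $H^{-1}$ to $L^2$, and by interpolation from $H^{-1/2}$ to $H^{1/2}$. The third term is therefore at most $C\|\chi\|_{H^{-1/2}}^2$. □

Define
$$k(\xi)=\sum_{l=1}^8\frac{\gamma_l}{1+\lambda_l^2\xi^2},$$
with the constants below. The last column is used in the proof of Lemma 4.

| $l$ | $\lambda_l$ | $\gamma_l$ | pairs $ij$ |
|---|---|---|---|
| 1 | $\frac1{4-p}$ | $-\frac{p(14-10p+5p^2)}{q(2+p)(4-p)^2}$ | 02, 12, 23, 24 |
| 2 | $\frac13$ | $\frac{4+p+4p^2}{3q(2+p)^2}$ | 01, 02, 13, 14, 23, 24, 35, 45 |
| 3 | $\frac2{4-p}$ | $\frac{12p}{(4-p)(2+p)^2}$ | 03, 04, 13, 14, 35, 45 |
| 4 | $\frac23$ | $-\frac{2(4-p)}{3(1+2p)(2+p)}$ | 03, 04, 15, 25 |
| 5 | $\frac3{4-p}$ | $\frac{162pq^2}{(4-p)^2(1+2p)(5p-2)}$ | 25 |
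| 6 | $\frac1{2q}$ | $-\frac{6p}{(2+p)(5p-2)}$ | 02, 03, 12, 13, 24, 25, 34, 35 |
| 7 | $\frac4{4-p}$ | $\frac{8q(8+7p)}{3(4-p)^2(2+p)}$ | 05, 15 |
| 8 | $\frac1q$ | $\frac{4-p}{3(2+p)^2}$ | 04, 05, 14, 15 |

At $p=2/5$ we have $\lambda_5=\lambda_6$, and the poles of $\gamma_5$ and $\gamma_6$ cancel. Every sum $\sum\gamma_l\Psi(\lambda_l)$ with smooth $\Psi$ extends continuously to this value of $p$, and is read in that way.

**Lemma 4.** *If $\phi$ is real and $\|\phi\|_\infty\le1/4$, then*
$$\Big|B(\phi)-\delta\int|\hat\phi|^2k\,d\xi\Big|\le C\|\phi\|_\infty\|\phi\|_*^2 .$$
*Moreover $\sum\gamma_l=0$, $|k|\le C\theta$, and $\xi^2k(\xi)\to1+p/2$ as $\xi\to\infty$.*

**Proof.** The function $B(\zeta\phi)=\sum_jB_j\zeta^j$ is holomorphic for $|\zeta|<1/\|\phi\|_\infty$. Lemma 3 and Cauchy's estimates give $B_0=B_1=0$ and
$$|B_j|\le C(2\|\phi\|_\infty)^{j-2}\|\phi\|_*^2 .$$
The terms with $j\ge3$ thus account for the stated error. It remains to compute $B_2$.

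In view of (5), let $U,V,W$ be independent exponential variables with rates $3$, $2-p/2$ and $q$. Measured from $y_1$, the endpoints of the three intervals in $\mathcal E$ are
$$(Z_0,\dots,Z_5)=\Big(0,\ U,\ U+\tfrac{V+W}2,\ 2U+V+\tfrac W2,\ 2U+V+W,\ 3U+2V+W\Big).$$
Let $\mu$ consist of unit masses at $Z_0,Z_1,Z_4,Z_5$, minus the measure with density $q1_{[Z_0,Z_5]}+p1_{\mathcal E}$. Expanding (3) to second order gives
$$B_2=\frac\delta2\,E\int\Big[\Big(\int\phi(y+u)\,\mu(du)\Big)^2-4\phi(y)^2\Big]dy=\frac\delta2\int|\hat\phi(\xi)|^2\big(E|\tilde\mu(\xi)|^2-4\big)d\xi,$$
where $\tilde\mu(\xi)=\int e^{\mathrm i\xi u}\mu(du)$.

Put $\alpha=(1,1,0,0,1,1)$ and $\beta=(1,-p,p,-p,p,-1)$, indexed by $0,\dots,5$. With $s=\mathrm i\xi$, we have $\tilde\mu(\xi)=\sum_j(\alpha_j+\beta_j/s)e^{sZ_j}$. Hence
$$\tfrac12\big(E|\tilde\mu(\xi)|^2-4\big)=\frac{\sum\beta_j^2}{2\xi^2}+\operatorname{Re}R(\mathrm i\xi),\tag{7}$$
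where
$$R(s)=\sum_{i<j}\Big(\alpha_i-\frac{\beta_i}s\Big)\Big(\alpha_j+\frac{\beta_j}s\Big)Ee^{s(Z_j-Z_i)}.$$
If $Z_j-Z_i=e_1U+e_2V+e_3W$, then
$$Ee^{s(Z_j-Z_i)}=\Big[\Big(1-\frac{e_1s}3\Big)\Big(1-\frac{2e_2s}{4-p}\Big)\Big(1-\frac{e_3s}q\Big)\Big]^{-1}.$$

So $R$ is rational and vanishes at infinity. The pole at $s=1$ from the pair 05 is cancelled by the factor $(1-1/s)^2$. For all but finitely many $p$, the other nonzero poles are simple and lie at the points $1/\lambda_l$. Evaluating $(1-\lambda_ls)R(s)$ at $s=1/\lambda_l$ gives $\gamma_l$, and the table lists the pairs that contribute. For example,
$$\gamma_8=\frac{4-p}{q^2}\Big[-\frac{3p}{(1+2p)(2+p)}+\frac13+\frac3{(2+p)^2}-\frac1{1+2p}\Big]=\frac{4-p}{3(2+p)^2}.$$

At $s=0$, the coefficient of $s^{-2}$ is $-\sum_{i<j}\beta_i\beta_j=\frac12\sum\beta_j^2$. This term cancels the first term on the right of (7). The coefficient of $s^{-1}$ is real, so that term does not affect the real part. Thus (7) equals $k(\xi)$, and by continuity this holds for every $p$.

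Finally, $\tilde\mu(0)=4-3U-(2-p/2)V-qW$ has mean 1 and variance 3. Hence $\sum\gamma_l=k(0)=0$, which gives $|k(\xi)|\le C\min(\xi^2,\xi^{-2})$. The table gives $\sum\gamma_l/\lambda_l^2=1+p/2$. □

Since $\sum\gamma_l=0$, the Mellin transform of $k$ for $0\le\sigma\le1$ is
$$\int_0^\infty k(u)u^{-\sigma}\frac{du}u=\frac{\pi\sigma/2}{\sin(\pi\sigma/2)}\,J_r(\sigma),\qquad J_r(\sigma)=-\sum_l\gamma_l\int_1^{\lambda_l}x^{\sigma-1}dx.\tag{8}$$
The prefactor equals 1 at $\sigma=0$. The function $J_r(\sigma)$ is continuous in $(p,\sigma)\in[0,1)\times[0,1]$.

**Lemma 5.** *If $r\le1$, then $J_r>0$ on $[0,1]$. There is an $r_0>1$ such that $J_r<0$ on $[0,1]$ for all $r\ge r_0$.*

**Proof.** For $p\ne2/5$, put $P(x)=\sum_{\lambda_l\le x}\gamma_l$. Then $J_r(\sigma)=\int_0^\infty P(x)x^{\sigma-1}dx$. At $p=0$ this equals
$$\frac13\int_{1/3}^{2/3}x^{\sigma-1}dx-\int_{2/3}^1x^{\sigma-1}dx\le\frac{\log2-1}3<0 .$$
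The second assertion follows by continuity.

Now let $r\le1$, so that $1/2\le p<1$. Then $\lambda_1<\dots<\lambda_5<1\le\lambda_6$ and $\lambda_7,\lambda_8>1$. The only negative coefficients are $\gamma_1,\gamma_4,\gamma_6$. Using $35/4\le(2+p)(4-p)\le9$, we find
$$\gamma_1+\gamma_2=\frac{64-36p+42p^2+11p^3}{3(2+p)^2(4-p)^2}\ge\frac{57}{243},\qquad\gamma_3\ge\frac4{15},\qquad\gamma_4\ge-\frac7{15}.$$
Consequently:

- $P=\gamma_1$ on $(\lambda_1,1/3)$;
- $P\ge57/243$ on $(1/3,2/3)$;
- $P>0$ on $(2/3,\lambda_6)$;
- $P\le0$ on $(\lambda_6,\infty)$.

The table also gives
$$J_r(1)=-\sum\gamma_l\lambda_l=\frac{2(p^3-111p^2+201p-64)}{9q(4-p)^3}.$$
This is positive, because the cubic is concave on $[1/2,1]$ and positive at both ends.

Let $\Psi(x)=x^{\sigma-1}-\lambda_6^{\sigma-1}$. This function is convex and nonincreasing, and $P\Psi\ge0$ on $(1/3,\infty)$. Therefore
$$J_r(\sigma)-\lambda_6^{\sigma-1}J_r(1)=\int P\Psi\ge\frac13\cdot\frac{57}{243}\Psi(\tfrac12)-|\gamma_1|\big(\tfrac13-\lambda_1\big)\Psi(\lambda_1).\tag{9}$$
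From $\Psi(x)=(1-\sigma)\int_x^{\lambda_6}u^{\sigma-2}du$ we get
$$\Psi(\tfrac12)\ge(1-\sigma)2^{-\sigma},\qquad\Psi(\lambda_1)-\Psi(\tfrac12)\le(1-\sigma)2^{-\sigma}(2-p).$$
Hence $\Psi(\lambda_1)\le(3-p)\Psi(\frac12)$. Furthermore,
$$3|\gamma_1|\big(\tfrac13-\lambda_1\big)(3-p)=\frac{p(14-10p+5p^2)}{(2+p)(4-p)}\cdot\frac{3-p}{(4-p)^2}\le\frac9{35/4}\cdot\frac29=\frac8{35}<\frac{57}{243}.$$
So the right side of (9) is nonnegative, and $J_r(\sigma)\ge\lambda_6^{\sigma-1}J_r(1)>0$. □

### 3.3. Continuous densities

Let $f_X=f_Y=f\in\mathcal P$ and $0<\epsilon\le1/4$. Partition $[0,1]$ into finitely many intervals $I_i$ on which $f=\bar f_i(1+\phi_i)$ with $|\phi_i|\le\epsilon$, where $\bar f_i$ is the average of $f$ over $I_i$. Set $\phi_i=0$ outside $I_i$. Define a finite positive measure $\Sigma$ on $(0,\infty)$ by
$$\int\Psi\,d\Sigma=\frac\delta p\sum_i\bar f_i\int|\hat\phi_i(\xi)|^2\,\Psi(|\xi|/\bar f_i)\,d\xi .$$

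**Lemma 6.** *For $t\ge1$,*
$$\Big|b(t)-\int k(\xi/t)\,\Sigma(d\xi)\Big|\le C_0\epsilon\int\theta(\xi/t)\,\Sigma(d\xi)+O(1/t),\tag{10}$$
$$c\,\omega_f(1/t)-O(1/t)\le\int\min(1,\xi^2/t^2)\,\Sigma(d\xi)\le C\omega_f(1/t)+O(1/t).\tag{11}$$
*The constant $C_0$ depends only on $r$. Only the $O(1/t)$ terms depend on $\epsilon$ and the partition.*

**Proof.** Switches contribute $pqt+O(1)$ to $E\Gamma(t)$. Double gaps that straddle a partition point contribute $O(1)$. Dilating $I_i$ by the factor $t\bar f_i$ shows, as in the proof of Theorem 2, that the double gaps inside $I_i$ contribute
$$\delta t\int_{I_i}f+B\big(\phi_i(\cdot/(t\bar f_i))\big)+O(1).$$
Apply Lemma 4, sum over $i$, and divide by $pt$. This gives (10).

By Plancherel's theorem,
$$\int_0^{1-u}(f(x+u)-f(x))^2dx=2\sum_i\bar f_i^{\,2}\int|\hat\phi_i|^2(1-\cos u\xi)\,d\xi+O(u).$$
Both the supremum and the average of $1-\cos u\xi$ over $0<u\le1/t$ are comparable to $\min(1,\xi^2/t^2)$. Since $\min f\le\bar f_i\le\max f$, (11) follows. □

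**Proof of Theorem 3.** The upper bound follows from Theorem 2. For the lower bound, fix $\sigma_1\in(\sigma,1)$. For small $\eta>0$, put
$$w(x)=(1+x^{-\eta})^{-\sigma_1/\eta},\qquad\tau(x)=\frac{d\log w}{d\log x}=\frac{\sigma_1}{1+x^\eta}.$$
Then $w(x)\asymp\min(1,x^{\sigma_1})$, $0<\tau<\sigma_1$, and $|d\tau/d\log x|\le\eta$. It follows that
$$\frac{w(x/u)}{w(x)}\le\max(1,u^{-\sigma_1}),\qquad\Big|\log\frac{w(x/u)}{w(x)}+\tau(x)\log u\Big|\le\eta\log^2u .$$

The function $\theta(u)\max(1,u^{-\sigma_1})$ is integrable with respect to $du/u$. By dominated convergence,
$$\sup_{x>0}\Big|\int_0^\infty k(u)\Big(\frac{w(x/u)}{w(x)}-u^{-\tau(x)}\Big)\frac{du}u\Big|\to0\quad\text{as }\eta\to0 .$$
By (8) and Lemma 5, we can therefore fix $\eta$ and positive constants $c_1,C_1$ such that, for all $x>0$,
$$\kappa\int_0^\infty k(u)w(x/u)\frac{du}u\ge2c_1w(x),\qquad\int_0^\infty\theta(u)w(x/u)\frac{du}u\le C_1w(x).\tag{12}$$
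Choose $\epsilon\le1/4$ with $C_0C_1\epsilon\le c_1$, and fix a corresponding partition.

Let $T\ge1$, and integrate (10) against $w(t/T)\,dt/t$ over $t\ge1$. All integrals converge absolutely, by (12) and the bound $|k|\le C\theta$. The term $O(1/t)$ contributes $O(T^{-\sigma_1})$, because $\sigma_1<1$. Extending the two integrals involving $\Sigma$ to $0<t<1$ also costs $O(T^{-\sigma_1})$. The substitution $u=\xi/t$, followed by (12) and (11), gives
$$\kappa\int_1^\infty b(t)w(t/T)\frac{dt}t\ge c_1\int w(\xi/T)\,\Sigma(d\xi)-O(T^{-\sigma_1})\ge c\,\omega_f(1/T)-O(T^{-\sigma_1}).\tag{13}$$

Suppose that $\limsup_{t\to\infty}\kappa t^\sigma b(t)<D$ for some real $D$. Any bounded range of $t$ contributes $O(T^{-\sigma_1})$ to the left side of (13). That side is therefore at most
$$DT^{-\sigma}\int_0^\infty x^{-\sigma}w(x)\frac{dx}x+O(T^{-\sigma_1}).$$
The integral is finite, since $0<\sigma<\sigma_1$. Multiplying by $T^\sigma$ and letting $T\to\infty$ gives $cA\le D$, with $c$ independent of $D$. Lemma 1 transfers this lower bound from $b(t)$ to $b_n$.

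Finally, replacing one observation changes $\Gamma_{n,m}$ by at most 8. The bounded differences inequality (Boucheron et al., 2013, Theorem 6.2) gives
$$P(|\Gamma_{n,m}-E\Gamma_{n,m}|>x)\le2e^{-cx^2/n}.$$
By the Borel–Cantelli Lemma, $\Gamma_{n,m}-E\Gamma_{n,m}=O(\sqrt{n\log n})$ almost surely. This proves the assertion for $\sigma<1/2$. □

**Remark 4.** Since $\sigma_1$ may be taken arbitrarily close to $\sigma$, the proof works at any ratio for which the explicit function $J_r$ has no zero in $[0,\sigma]$. In that case $\kappa$ is the sign of $J_r$ on this interval.

### 3.4. Fluctuations

**Lemma 7.** *If $f_X=f_Y=f\in\mathcal P$, then $(\Gamma_{n,m}-E\Gamma_{n,m})/\sqrt n\Rightarrow N(0,v_r)$.*

**Proof.** Generate the data by applying the quantile function $Q$ of $f$ to two uniform samples. Let $S$ be the domination number after applying $Q$, minus the domination number before. Let $S_i$ be the same quantity with the $i$th of the $n+m$ observations removed. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
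$$\operatorname{Var}S\le\sum_iE(S-S_i)^2 .$$

Removing an observation affects at most three gaps, counted before and after the removal. We have $|S-S_i|\le8$, and $S=S_i$ unless $Q$ changes the number of balls needed in one of these gaps. This cannot happen in an unbounded gap.

Consider a bounded affected gap in the uniform samples. Its length tends to zero in probability, and its number of $X$-points has bounded mean. Given these two quantities, the relative positions of its $X$-points are independent and uniform.

Since $Q'$ is continuous and positive, the map that $Q$ induces on relative positions converges uniformly to the identity as the length of the gap tends to zero. Equality in (2) has probability zero. Hence the probability that $Q$ changes the number of balls tends to zero.

By exchangeability within each class, $\operatorname{Var}S=o(n)$. The lemma now follows from Theorem 1(b). □

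### 3.5. Examples

**Proof of Theorem 5(a).** By Lemma 4, there is a $\xi_*>0$ with $k(\xi_*)>0$. For a rapidly increasing sequence $n_j$, let $t_j=n_j/p$, and let $\xi_j$ be a multiple of $2\pi$ nearest to $\xi_*t_j$. Put $f=1+\phi$ on $[0,1]$, where
$$\phi(x)=\epsilon\sum_j\eta_{n_j}^{1/2}\cos(\xi_jx)1_{[0,1]}(x),\qquad\sum_j\eta_{n_j}^{1/2}\le1 .$$
We apply (10) at $t=t_j$, with the trivial partition.

The terms of the series before the $j$th form a function of bounded variation. Its squared Fourier transform has integral $O(1/t)$ against $\theta(\xi/t)$. Since $n\eta_n\to\infty$, we can choose $n_j$ so large that this integral is $o(\eta_{n_j})$ at $t=t_j$. Since $\eta_n\to0$, we can also make the squared $L^2$ norm of the terms after the $j$th equal to $o(\eta_{n_j})$. By the Cauchy–Schwarz inequality and $|k|\le C\theta\le C$, both groups of terms are negligible.

The spectrum of the $j$th term, rescaled by $t_j$, concentrates at $\pm\xi_*$. Thus (10) and Lemma 1 give
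$$b_{n_j}\ge\frac{\delta\epsilon^2}{2p}\,\eta_{n_j}\big(k(\xi_*)-C_0\epsilon\,\theta(\xi_*)-o(1)\big).$$
For small $\epsilon$, this proves the claim. If $\eta_n=n^{-2s}$, the series is lacunary with coefficients $O(\xi_j^{-s})$. Splitting it where $\xi_j$ passes $1/h$ shows that $|f(x+h)-f(x)|\le Ch^s$. □

**Proof of Theorem 5(b).** Fix $x_0>0$ and substitute $x=u^{1/(a+1)}y$. As $u\to0$, we have $x^{-a}-(x+u)^{-a}\to ay^{-a-1}$. The Riemann–Lebesgue Lemma then gives
$$u^{-\sigma}\int_0^{x_0}x^2\big[\sin((x+u)^{-a})-\sin(x^{-a})\big]^2dx\to\int_0^\infty y^2\big(1-\cos(ay^{-a-1})\big)dy .$$
Here the integrand in $y$ is dominated by $Cy^2\min(1,y^{-2a-2})$, and the limit is positive and finite. The rest of $f(x+u)-f(x)$ is $O(u)$. Hence $\omega_f(h)\asymp h^\sigma$. Since $f$ is smooth away from 0, it also follows that $u^{-\sigma}\|\phi_i(\cdot+u)-\phi_i\|_2^2$ has a finite limit for each piece $\phi_i$ of any partition.

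By Lemma 5 and continuity, there is an $r\in(1,r_0)$ with $J_r(\sigma)=0$. Put $\Lambda(u)=\sum_l\gamma_l\lambda_l^{-1}e^{-u/\lambda_l}$. Then
$$k(\xi)=\int_0^\infty\Lambda(u)\cos(u\xi)\,du,\qquad\int_0^\infty\Lambda(u)\,du=\int_0^\infty u^\sigma\Lambda(u)\,du=0 .$$
By Plancherel's theorem and dominated convergence, as $T\to\infty$,
$$\int|\hat\phi_i|^2k(\xi/T)\,d\xi=-\frac12\int_0^\infty\|\phi_i(\cdot+u/T)-\phi_i\|_2^2\,\Lambda(u)\,du=o(T^{-\sigma}).$$
Since $\theta(\xi)\le\min(1,\xi^2)$, (10) and (11) now give $\limsup t^\sigma|b(t)|\le C\epsilon$, with $C$ independent of $\epsilon$. Let $\epsilon\to0$ and apply Lemma 1. □

## 4. Summary

For continuous, strictly positive densities on $[0,1]$, the bias in the SLLN of Wierman and Xiang is at most a constant times $1/n$ plus the squared $L^2$ moduli of continuity at scale $1/n$ (Theorem 2). For equal densities, with $r\le1$ or $r\ge r_0$, no density improves on this bound at any power $n^{-\sigma}$ with $0<\sigma<1$ (Theorem 3). At these ratios, this identifies exactly the densities in $\mathcal P$ for which the proposed test can be calibrated from uniform data (Theorem 4). Continuity alone yields no rate at any ratio, and the converse fails at certain intermediate ratios (Theorem 5).

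We have not determined the full set of exceptional ratios. We also leave open whether a converse holds for unequal densities, or for densities that vanish, where the local spacing of the data is no longer uniformly of order $1/n$.
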